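\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{alg}{Algorithm}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\PT}{\cP_{T}}
\newcommand{\PTp}{\cP_{T^{\perp}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ber}{Ber}

\title{Matrix completion with column manipulation:\\ A short proof by reweighting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Xu, Caramanis and Sanghavi showed that trimming, followed by minimization of the nuclear norm plus the $\ell_{1,2}$ norm, completes a low-rank matrix exactly when some of its columns are supplied by an adversary. We give a short proof of their theorem. At an optimal solution, the corrupted columns affect the authentic ones only through a weight in the nuclear norm, and this weight is close to the identity. They can therefore be removed by a deterministic argument. What remains is an ordinary completion problem, for which the matrix Bernstein inequality is the only probabilistic tool we need. The proof also removes the logarithmic factors from the admissible number of corrupted columns, and it lets the adversary see the sampling pattern, as those authors conjectured.
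\end{abstract}

\section{Introduction}

An incoherent low-rank matrix can be recovered from a small random sample of its entries by minimizing the nuclear norm~\cite{CR,Gross,Recht,Chen}. This guarantee is lost once a few columns are corrupted, as happens when some users of a recommender system submit ratings designed to mislead it. The main theorem of Chen, Xu, Caramanis and Sanghavi~\cite[Theorem~1]{CXCS} restores it. They discard entries from over-sampled columns, add a column-sparse variable to the convex program, and prove that the authentic columns are then completed exactly.

The difficulty is that the optimal solution is not the ground truth, because part of each corrupted column is absorbed into the low-rank variable. The proof in~\cite{CXCS} therefore defines a candidate solution through an oracle problem and certifies that candidate. It must relate two tangent spaces, and it must carry terms created by the adversary through the random construction of the certificate. It takes thirteen lemmas, two of them quoted from earlier work.

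We start instead from an arbitrary optimal solution and its Lagrange multiplier. Let $Q_2$ be the part of the multiplier on the corrupted columns, and let $W=(I-Q_2Q_2^\top)^{1/2}$. A few lines of duality show that the authentic part of the solution is at least as good as the truth for the weighted norm $\|W\cdot\|_*$. Thus the adversary can do no more than choose $W$. This moves the target of the usual matrix completion certificate slightly, and one least-squares step makes up the difference.

\paragraph{Paper Organization}
Section~\ref{sec:setup} describes the model. Section~\ref{sec:main} states the results and then discusses related work. Section~\ref{sec:proof} contains the proof, with three short computations placed in the appendix, and Section~\ref{sec:conclusion} concludes.

\subsection{Main Contributions}

\begin{enumerate}
\item We prove \cite[Theorem~1]{CXCS} for its whole range of parameters. There is no oracle problem and only one tangent space, and no random estimate involves the corrupted columns. Besides textbook linear algebra and convexity, we quote only the matrix Bernstein inequality.
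\item The same proof tolerates a fraction of order $p/(\mu r)^{3/2}$ of corrupted columns, which is larger than in~\cite{CXCS} by a factor $\log^3(m+n)$. It works for all corruptions simultaneously, so they need not be independent of the sample.
\end{enumerate}

\section{Problem Setup}\label{sec:setup}

The data matrix has $m$ rows, $n$ authentic columns and $n_c=\gamma n$ corrupted columns. The positions of the corrupted columns are fixed but unknown. The algorithm ignores the order of the columns, so we list the authentic ones first and write
\[
M=[\,L_0\;\;M_2\,],\qquad L_0\in\RR^{m\times n},\quad M_2\in\RR^{m\times n_c}.
\]
Any other matrix of this size is split in the same way, as $X=[\,X_1\;X_2\,]$. The matrix $L_0$ has rank $r\ge1$ and compact singular value decomposition $U\Sigma V^\top$. We observe $M$ on an index set $\Omega$, and $\cP_\Omega$ sets the entries outside $\Omega$ to zero.

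\subsection{Assumptions}

\begin{assumption}[Incoherence]\label{asm:inc}
The vectors $u_i:=U^\top e_i$ and $v_j:=V^\top e_j$ satisfy $\|u_i\|^2\le\mu r/m$ and $\|v_j\|^2\le\mu r/n$ for all $i\in[m]$ and $j\in[n]$.
\end{assumption}

\begin{assumption}[Sampling]\label{asm:samp}
The pairs $(i,j)\in[m]\times[n]$ belong to $\Omega$ independently, with probabilities $p_j\ge p$.
\end{assumption}

Note that $\mu\ge1$, since $\sum_i\|u_i\|^2=r$. Nothing is assumed about $M_2$ or about which of its entries are observed. In~\cite{CXCS} the observations of $M_2$ must also be independent of the authentic sample, a requirement conjectured there to be unnecessary. We do not impose it.

\section{Main Results: Algorithm and Guarantees}\label{sec:main}

Let $\|\cdot\|_*$ be the nuclear norm and $\|\cdot\|_{1,2}$ the sum of the Euclidean norms of the columns. The algorithm has parameters $0<\rho\le1$ and $\lambda>0$.

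\begin{alg}[Manipulator Pursuit~\cite{CXCS}]\label{alg:MP}
In each column with more than $\rho m$ observed entries, keep a uniformly random subset of $\lfloor\rho m\rfloor$ of them. Call the remaining index set $\hat\Omega$, and solve
\begin{equation}\label{eq:program}
\min_{L,C}\ \|L\|_*+\lambda\|C\|_{1,2}\qquad\text{subject to}\qquad\cP_{\hat\Omega}(L+C)=\cP_{\hat\Omega}M.
\end{equation}
\end{alg}

As in~\cite{CXCS}, the algorithm \emph{succeeds} if every optimal pair $(L,C)$ satisfies
\[
L_1=L_0,\qquad C_1=0,\qquad\col(L)\subseteq\col(L_0),
\]
where $\col$ denotes the column space.

\subsection{Sufficient Conditions for Recovery}

Throughout, $\ell:=\log(m+n)$. Our goal is the following theorem.

\begin{thm}[{\cite[Theorem~1]{CXCS}}]\label{thm:CXCS}
There are universal constants $c_1,c_2>0$ with the following property. Let Assumptions~\ref{asm:inc} and~\ref{asm:samp} hold, put $\alpha:=\rho/p$, and suppose that
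\begin{equation}\label{eq:orig}
p\ge c_1\Big(1+\frac1\alpha\Big)\frac{\mu r\,\ell^2}{\min(m,n)},\qquad
\gamma\le c_2\,\frac{\alpha}{1+\alpha^{3/2}}\,\frac{p}{(\mu r)^{3/2}\ell^3}.
\end{equation}
Then the interval
\begin{equation}\label{eq:interval}
\left[\sqrt{\Big(1+\frac1\alpha\Big)\frac{\mu r\,\ell}{pn}},\ \ \frac{1}{48\sqrt{\sqrt{(1+\alpha)\mu r}\;\gamma n\,\ell}}\right]
\end{equation}
is non-empty, and for each $\lambda$ in it Algorithm~\ref{alg:MP} succeeds with probability at least $1-20(m+n)^{-5}$.
\end{thm}

Our argument gives a stronger statement. Define
\[
\hat p:=\min(p,\rho),\qquad\kappa:=\frac{\min(1,\rho\mu r)}{\hat p}\ \ge1 .
\]

\begin{thm}\label{thm:main}
There is a universal constant $c$ with the following property. Let Assumptions~\ref{asm:inc} and~\ref{asm:samp} hold, and suppose that
\begin{equation}\label{eq:cond}
\hat p\ge c\,\frac{\mu r\,\ell^2}{\min(m,n)},\qquad
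\lambda\ge5\sqrt{\frac{\mu r}{\hat pn}},\qquad
\lambda^2n_c\sqrt\kappa\le\frac1{16}.
\end{equation}
Then, with probability at least $1-(m+n)^{-5}$ over the sampling and trimming of the authentic columns, Algorithm~\ref{alg:MP} succeeds for all values and locations of the observed entries in the corrupted columns.
\end{thm}

We prove Theorem~\ref{thm:main} in Section~\ref{sec:proof}, with $c=66000$. No constant has been optimized.

\subsubsection{Consequences}

\begin{proof}[Proof of Theorem~\ref{thm:CXCS}]
Take $c_1=e^{26}>c$ and $c_2=48^{-2}$. Since $p\le1\le\mu r$, the first condition in~\eqref{eq:orig} forces $\min(m,n)\ge c_1\log^22$, so $\ell\ge25$. We also have
\[
\frac1{\hat p}\le\frac1p+\frac1\rho=\Big(1+\frac1\alpha\Big)\frac1p,\qquad
\kappa\le\frac{\rho\mu r}{\hat p}\le(1+\alpha)\mu r .
\]
The three conditions in~\eqref{eq:cond} now follow, in order, from the bound on $p$, the left endpoint of~\eqref{eq:interval} and its right endpoint. Finally, by the bound on $\gamma$, the squared ratio of the left endpoint to the right one is at most $(1+\alpha)^{3/2}/\big((1+\alpha^{3/2})\ell\big)\le\sqrt2/\ell<1$.
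\end{proof}

For $\rho=p$, the two conditions on $\lambda$ in~\eqref{eq:cond} are compatible whenever
\[
\gamma\le\frac1{400}\max\left\{\frac{p}{(\mu r)^{3/2}},\ \frac{p^{3/2}}{\mu r}\right\}.
\]
If $\mu r$ or $1/p$ is bounded, this is within a constant factor of the threshold $2p/(\mu r)$ in the converse result~\cite[Theorem~2]{CXCS}. That result is a separate statement, which we neither use nor reprove.

\subsection{Connections to Prior Work}

The closest work is~\cite{CXCS}, which contains the only earlier proof of Theorem~\ref{thm:CXCS} that we know. Its oracle problem extends the analysis of Outlier Pursuit for fully observed matrices~\cite{XCS}. We take from~\cite{CXCS} the observation that a trimmed column has small correlation with $U$. Zhang, Lin and Zhang~\cite{ZLZ} analyze the same program by expanding the objective at points built from an optimal solution. They assume a constant sampling rate, randomly placed outliers and a spectral condition on the outliers. Klopp, Lounici and Tsybakov~\cite{KLT} prove error bounds in a noisy model, rather than exact recovery.

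Our probabilistic tools are standard. The near-isometry on the tangent space and the least-squares certificate are due to Cand\`es and Recht~\cite{CR}. The golfing scheme, including the use of unequal batches, is due to Gross~\cite{Gross}; see also~\cite{Recht}, and~\cite{CLMW} for Bernoulli batches. Following row and column norms through the scheme is an idea of Chen~\cite{Chen} and of~\cite{CXCS}. Our Lemma~\ref{lem:golf} is a compact version of it. Without corruption, Hariri~\cite{Hariri} and Yan et al.~\cite{Yan} recently reduced $\ell^2$ to $\ell$ by moment methods, which we do not need. The latter paper also merges several norms into one and removes the last residual by least squares.

The steps we believe to be new are the reduction to a weighted problem in Lemma~\ref{lem:weight} and the column bound in Lemma~\ref{lem:ls}. Weighted nuclear norms are familiar as estimators~\cite{NW,EYW}, whereas here the weight appears only in the analysis. Lemma~\ref{lem:polar} is a variant of Li's theorem~\cite{Li} that polar factors are stable under multiplicative perturbation, regardless of the singular values. We prove the form we need directly.

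\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Section~\ref{sec:prelim} finds a uniform Bernoulli sample inside the trimmed one. Section~\ref{sec:weight} replaces the corrupted columns by a weight. Section~\ref{sec:success} deduces that it suffices to certify every matrix $GV^\top$ with $G$ near $U$. Sections~\ref{sec:construct} and~\ref{sec:verify} build and check these certificates.

\subsection{Notation and Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_{\infty,2}$ for the largest column norm, and $\ip XY=\tr X^\top Y$. Put
\[
a:=\sqrt{\mu r/m},\qquad b:=\sqrt{\mu r/n},\qquad\nu:=\max(a^2,b^2),\qquad q:=0.9\,\hat p .
\]
The tangent space $T\subseteq\RR^{m\times n}$ consists of the matrices $UX^\top+YV^\top$. The associated orthogonal projections are $\PTp X=(I-UU^\top)X(I-VV^\top)$ and $\PT X=X-\PTp X$. The notation $\Gamma\sim\Ber(t)$ means that $\Gamma$ contains each element of $[m]\times[n]$ independently with probability $t$.

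The matrix Bernstein inequality~\cite[Theorem~1.6]{Tropp} concerns independent centered $d_1\times d_2$ random matrices $S_k$ with $\|S_k\|\le B$. If $\|\sum\mathbb ES_kS_k^\top\|$ and $\|\sum\mathbb ES_k^\top S_k\|$ are at most $\sigma^2$, it states that
\[
\mathbb P\Big[\big\|\textstyle\sum_kS_k\big\|\ge s\Big]\le(d_1+d_2)\exp\Big(-\dfrac{s^2/2}{\sigma^2+Bs/3}\Big)\qquad(s\ge0).
\]
We use only the following special case, in which $c_0:=13200$.

\begin{lem}\label{lem:bern}
Let $\Gamma\sim\Ber(t)$ with $t\ge c_0\nu\ell$, and let $\delta_{ij}$ be the indicator of $(i,j)\in\Gamma$. Let $A_{ij}$ be fixed $d_1\times d_2$ matrices, with $d_1+d_2\le(m+n)^2$, such that $\max\|A_{ij}\|$, $\|\sum A_{ij}A_{ij}^\top\|$ and $\|\sum A_{ij}^\top A_{ij}\|$ are all at most $5\nu$. Then, with probability at least $1-(m+n)^{-10}$,
\[
\Big\|\sum_{i,j}(\delta_{ij}/t-1)A_{ij}\Big\|\le\frac1{10}.
\]
\end{lem}

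\begin{proof}
With $B=\sigma^2=5\nu/t$ and $s=1/10$, the failure probability is at most $(m+n)^2e^{-t/(1100\nu)}$.
\end{proof}

We take $c=5c_0$ in~\eqref{eq:cond}, so that $q\ge4c_0\nu\ell^2\ge c_0\nu\ell$.

\subsubsection{Trimming and Approximate Isometry}

Give the authentic entries independent labels $\xi_{ij}$, uniform on $[0,1]$. Observe $(i,j)$ if $\xi_{ij}\le p_j$, and trim a column by keeping its $\lfloor\rho m\rfloor$ smallest labels. This produces the correct distribution, because given the observed set, its labels are independent and identically distributed within each column. Let
\[
\Theta:=\{(i,j):\xi_{ij}\le q\}\sim\Ber(q).
\]
Apply Lemma~\ref{lem:bern} to each column in turn, with $A_{ij}=1/m$ in that column and $0$ elsewhere. It shows that every column of $\Theta$ has at most $1.1qm\le\rho m$ elements. These entries are observed and carry the smallest labels, so $\Theta\subseteq\hat\Omega$.

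Next regard $\phi_{ij}:=\PT(e_ie_j^\top)$ as a vector in $\RR^{mn}$, and take $A_{ij}=\phi_{ij}\phi_{ij}^\top$. We have $\|\phi_{ij}\|^2\le\|u_i\|^2+\|v_j\|^2\le2\nu$ and $\sum A_{ij}=\PT$, hence $\sum A_{ij}^2\preceq2\nu\PT$. Lemma~\ref{lem:bern} gives $\|q^{-1}\PT\cP_\Theta\PT-\PT\|\le1/10$. So, with probability at least $1-(m+n)^{-9}$, we have $\Theta\subseteq\hat\Omega$ and
\begin{equation}\label{eq:iso}
\|\cP_\Theta Z\|_F^2\ge\frac q2\|Z\|_F^2\qquad\text{for all }Z\in T.
\end{equation}

\subsection{Replacing the Corrupted Columns by a Weight}\label{sec:weight}

The next lemma is deterministic. It is the only place where the corrupted columns enter the proof.

\begin{lem}\label{lem:weight}
Suppose $\lambda^2n_c\le1/2$, and let $(L,C)$ be optimal for~\eqref{eq:program}. Then $\col(L)=\col(L_1)$. Moreover, there is a matrix $0\preceq K\preceq I/2$ with $\|KU\|_F\le\lambda^2n_c\sqrt{\kappa\hat p}$ such that $W:=(I-K)^{1/2}$ satisfies
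\begin{equation}\label{eq:weighted}
\|WL_1\|_*+\lambda\|C_1\|_{1,2}\le\|WL_0\|_* .
\end{equation}
\end{lem}

\begin{proof}
The objective is finite and convex and the constraint is affine. So there is a multiplier $Q$, supported on $\hat\Omega$, that is a subgradient both of $\|\cdot\|_*$ at $L$ and of $\lambda\|\cdot\|_{1,2}$ at $C$. That is,
\[
\|Q\|\le1,\qquad\ip QL=\|L\|_*,\qquad\|Qe_j\|\le\lambda,\qquad\ip{Qe_j}{Ce_j}=\lambda\|Ce_j\|\quad\text{for all }j.
\]
Put $K:=Q_2Q_2^\top$, so that $\|K\|\le\lambda^2n_c\le1/2$. After trimming, a column $w$ of $Q_2$ has at most $\rho m$ non-zero entries. Hence $\|U^\top w\|\le a\sum_i|w_i|\le\lambda\sqrt{\rho\mu r}$, and also $\|U^\top w\|\le\lambda$. Summing $\|ww^\top U\|_F\le\lambda^2\sqrt{\kappa\hat p}$ over the columns gives the bound on $\|KU\|_F$.

If $\|X\|\le1$, then $WXX^\top W+K\preceq I$, so the matrix $[\,WX\;\;Q_2\,]$ has norm at most one. Its inner product with $L$ is thus at most $\|L\|_*=\ip QL$. Cancelling $\ip{Q_2}{L_2}$ and maximizing over $X$, we get
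\[
\|WL_1\|_*\le\ip{Q_1}{L_1}.
\]
On the other hand, $Q_1Q_1^\top\preceq I-K=W^2$, so $\|W^{-1}Q_1\|\le1$. Since $L_0=L_1+C_1$ on the support of $Q_1$,
\[
\|WL_0\|_*\ge\ip{Q_1}{L_0}=\ip{Q_1}{L_1}+\lambda\|C_1\|_{1,2}.
\]
The last two displays prove~\eqref{eq:weighted}.

Finally, let $L=\sum\sigma_kx_ky_k^\top$ be a compact singular value decomposition. The relations $\|Q\|\le1$ and $\ip QL=\sum\sigma_k$ force $Q^\top x_k=y_k$, so $L=RQ$ with $R:=(LL^\top)^{1/2}$. If $L_1^\top z=0$, then
\[
\|Rz\|=\|L^\top z\|=\|L_2^\top z\|=\|Q_2^\top Rz\|\le\|Rz\|/\sqrt2,
\]
and so $L^\top z=0$. This shows that $\col(L)=\col(L_1)$.
\end{proof}

To use~\eqref{eq:weighted} we need the subgradient inequality for the weighted norm. It is the usual one with $U$ replaced by a nearby matrix $G$, and it is proved in Appendix~\ref{app:polar}.

\begin{lem}\label{lem:polar}
Let $0\preceq K\preceq I/2$ and $W=(I-K)^{1/2}$. There is $G\in\RR^{m\times r}$ with $\|G-U\|_F\le\sqrt2\,\|KU\|_F$ such that, for all $H\in\RR^{m\times n}$,
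\[
\|W(L_0+H)\|_*\ge\|WL_0\|_*+\ip{GV^\top}H+\tfrac1{\sqrt2}\|\PTp H\|_* .
\]
\end{lem}

\subsection{Success Condition}\label{sec:success}

\begin{prop}\label{prop:success}
Suppose $\lambda^2n_c\sqrt\kappa\le1/16$, and let $\Theta\subseteq\hat\Omega\cap([m]\times[n])$ satisfy~\eqref{eq:iso}. Suppose that for every $G$ with $\|G-U\|_F\le\sqrt q/10$ there is a matrix $Y$, supported on $\Theta$, with
\[
\text{(a) }\ \PT Y=GV^\top,\qquad\text{(b) }\ \|\PTp Y\|\le\tfrac12,\qquad\text{(c) }\ \|Y\|_{\infty,2}<\lambda .
\]
Then Algorithm~\ref{alg:MP} succeeds, whatever the corrupted columns are.
\end{prop}

\begin{proof}
Let $(L,C)$ be optimal and put $H:=L_1-L_0$. Lemmas~\ref{lem:weight} and~\ref{lem:polar} give a matrix $G$ with $\|G-U\|_F\le\sqrt{2\hat p}/16\le\sqrt q/10$ and
\[
\ip{GV^\top}H+\tfrac1{\sqrt2}\|\PTp H\|_*+\lambda\|C_1\|_{1,2}\le0 .
\]
Take the matrix $Y$ that belongs to this $G$. Since $H=-C_1$ on $\Theta$,
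\[
\ip{GV^\top}H=-\ip Y{C_1}-\ip{\PTp Y}{\PTp H}\ge-\|Y\|_{\infty,2}\|C_1\|_{1,2}-\tfrac12\|\PTp H\|_* .
\]
By (c), the two displays force $C_1=0$ and $\PTp H=0$. Then $H\in T$ and $\cP_\Theta H=0$, so $H=0$ by~\eqref{eq:iso}. Lemma~\ref{lem:weight} now gives $\col(L)=\col(L_1)=\col(L_0)$.
\end{proof}

\subsection{Dual Construction}\label{sec:construct}

We run the golfing scheme once, for the fixed target $UV^\top$, and then correct the result deterministically for each $G$. Progress is measured in the single norm
\[
\|X\|_\sharp:=\max\Big\{\|X\|,\ \ \frac1a\max_i\|e_i^\top XV\|,\ \ \frac1b\max_j\|U^\top Xe_j\|\Big\},
\]
for which $\|UV^\top\|_\sharp=1$. The following lemma is proved in Appendix~\ref{app:golf}.

\begin{lem}\label{lem:golf}
Fix $X\in\RR^{m\times n}$ and let $Z=\PT X$. Then $\|Z\|_{\infty,2}\le\sqrt2\,b\|X\|_\sharp$. If $\Gamma\sim\Ber(t)$ with $t\ge c_0\nu\ell$, then with probability at least $1-2(m+n)^{-9}$,
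\[
\|Z-t^{-1}\cP_\Gamma Z\|_\sharp\le\frac1{10}\|X\|_\sharp,\qquad
\|t^{-1}\cP_\Gamma Z\|_{\infty,2}\le\frac{3b}{2\sqrt t}\|X\|_\sharp .
\]
\end{lem}

Let $k_0:=\lceil\ell\rceil\le2\ell$, and for $k=1,\dots,k_0$ take independent sets
\[
\Theta_k\sim\Ber(q_k),\qquad q_k:=\frac q2\max\Big(2^{-k},\frac1{k_0}\Big)\ge c_0\nu\ell .
\]
(Equal batches would cost a factor $\sqrt\ell$ in condition (c).) The union of the $\Theta_k$ is a Bernoulli set with parameter at most $\sum q_k\le q$, so we may couple it to lie inside $\Theta$. Starting from $X_0:=UV^\top$, define
\[
Y_k:=q_k^{-1}\cP_{\Theta_k}\PT X_{k-1},\qquad X_k:=\PT X_{k-1}-Y_k .
\]
The matrix $X_{k-1}$ is independent of $\Theta_k$, so Lemma~\ref{lem:golf} applies at each step. Since $q_k\ge2^{-k-1}q$, with probability at least $1-2k_0(m+n)^{-9}$ we have
\begin{equation}\label{eq:decay}
\|X_k\|_\sharp\le10^{-k},\qquad\|Y_k\|_{\infty,2}\le\frac{3b}{\sqrt q}\Big(\frac{\sqrt2}{10}\Big)^{k-1}\qquad(1\le k\le k_0).
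\end{equation}

The correction is supplied by the next lemma, proved in Appendix~\ref{app:ls}.

\begin{lem}\label{lem:ls}
If~\eqref{eq:iso} holds, then for every $D\in T$ there is a matrix $Y'$, supported on $\Theta$, with
\[
\PT Y'=D,\qquad\|Y'\|_F\le\sqrt{\frac2q}\,\|D\|_F,\qquad
\|Y'\|_{\infty,2}\le\sqrt{\frac2q}\,\|D\|_{\infty,2}+\frac{2b}q\|D\|_F .
\]
\end{lem}

Given $G$ with $\|G-U\|_F\le\sqrt q/10$, we apply this lemma to
\[
D:=\PT X_{k_0}+(G-U)V^\top,\qquad\text{and set}\qquad Y:=Y'+\sum_{k=1}^{k_0}Y_k .
\]

\subsection{Verification of the Dual Certificate}\label{sec:verify}

Assume $\Theta\subseteq\hat\Omega$, \eqref{eq:iso} and~\eqref{eq:decay}. None of these involves $G$, and they hold together with probability at least $1-(2k_0+1)(m+n)^{-9}\ge1-(m+n)^{-5}$.

By Lemma~\ref{lem:golf}, each column of $\PT X_{k_0}$ has norm at most $\sqrt2\,b\,10^{-k_0}$. As $10^{k_0}\ge\sqrt n$ and $q\ge200b^2$, it follows that $\|\PT X_{k_0}\|_F\le\sqrt2\,b\le\sqrt q/10$. Each column $(G-U)v_j$ has norm at most $b/10$. Hence $\|D\|_F\le\sqrt q/5$ and $\|D\|_{\infty,2}\le b/4$, and Lemma~\ref{lem:ls} yields
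\[
\|Y'\|_F\le\sqrt2/5,\qquad\|Y'\|_{\infty,2}\le b/\sqrt q .
\]

\paragraph{Condition (a).} The terms $\PT Y_k=\PT X_{k-1}-\PT X_k$ telescope, so
\[
\PT Y=D+UV^\top-\PT X_{k_0}=GV^\top .
\]

\paragraph{Condition (b).} Since $\PTp Y_k=-\PTp X_k$,
\[
\|\PTp Y\|\le\|Y'\|_F+\sum_{k=1}^{k_0}\|X_k\|\le\frac{\sqrt2}5+\frac19<\frac12 .
\]

\paragraph{Condition (c).} By~\eqref{eq:decay} and~\eqref{eq:cond},
\[
\|Y\|_{\infty,2}\le\Big(1+\frac3{1-\sqrt2/10}\Big)\frac b{\sqrt q}\le\frac{4.5\,b}{\sqrt{0.9\,\hat p}}<\frac{5b}{\sqrt{\hat p}}\le\lambda .
\]

Thus, with probability at least $1-(m+n)^{-5}$, the trimmed authentic sample contains a set $\Theta$ as in Proposition~\ref{prop:success}. This is a property of that sample alone, and Theorem~\ref{thm:main} follows. \qed

\section{Conclusion}\label{sec:conclusion}

In the program~\eqref{eq:program}, robustness to corrupted columns reduces to the stability of ordinary matrix completion under a small reweighting of the nuclear norm. This gives the theorem of~\cite{CXCS} without an oracle problem, and uniformly over the corruption. We leave open whether the remaining factor $\sqrt\kappa$ between Theorem~\ref{thm:main} and the converse in~\cite{CXCS} can be removed, and whether the methods of~\cite{Hariri,Yan} can reduce $\ell^2$ to $\ell$ while preserving condition (c).

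\appendix
\section*{Appendices}

\section{Proof of Lemma~\ref{lem:polar}}\label{app:polar}

Take the polar decomposition $WU\Sigma=\tilde US$, where $\tilde U^\top\tilde U=I_r$ and $S$ is positive definite. Then $\|WL_0\|_*=\tr S$. Put $G:=W\tilde U$.

Choose $F\in T^\perp$ with $\|F\|\le1$ and $\ip FH=\|\PTp H\|_*$. We have $FV=0$, $\tilde U^\top W^{-1}F=S^{-1}\Sigma U^\top F=0$ and $\|W^{-1}\|\le\sqrt2$. Therefore $\tilde UV^\top+W^{-1}F/\sqrt2$ has norm at most one. Its inner product with $W(L_0+H)$ equals $\tr S+\ip{GV^\top}H+\|\PTp H\|_*/\sqrt2$, which proves the inequality.

It remains to bound $G-U$. Let $N:=U^\top G$ and $E:=U^\top KU$. Then $\Sigma N=(WU\Sigma)^\top\tilde U=S$, so $WU=\tilde US\Sigma^{-1}=\tilde UN^\top$. Multiplying on the left by $W$, and then by $U^\top$, gives
\[
GN^\top=U-KU,\qquad NN^\top=I-E .
\]
The second identity shows that $\|N^{-1}\|\le\sqrt2$, and the first then gives
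\begin{equation}\label{eq:perp}
\|(I-UU^\top)G\|_F^2\le2\|(I-UU^\top)KU\|_F^2 .
\end{equation}
The matrix $N=\Sigma^{-1}S$ is similar to $\Sigma^{-1/2}S\Sigma^{-1/2}$, so its eigenvalues are positive. Applying $x\ge1+\log x$ to them gives $2\tr N\ge2r+2\log\det N=2r+\log\det(I-E)$. Hence
\begin{equation}\label{eq:par}
\|N-I\|_F^2=2r-\tr E-2\tr N\le-\tr E-\log\det(I-E)\le\|E\|_F^2 .
\end{equation}
The last step applies $-x-\log(1-x)\le x^2$, valid on $[0,1/2]$, to the eigenvalues of $E$. The left sides of~\eqref{eq:perp} and~\eqref{eq:par} add up to $\|G-U\|_F^2$, and the right sides to at most $2\|KU\|_F^2$. \qed

\section{Proof of Lemma~\ref{lem:golf}}\label{app:golf}

By scaling we may assume $\|X\|_\sharp=1$. The rows, columns and entries of $Z=\PT X$ are
\begin{align*}
e_i^\top Z&=(e_i^\top XV)V^\top+u_i^\top U^\top X(I-VV^\top),\\
Ze_j&=U(U^\top Xe_j)+(I-UU^\top)XVv_j,\\
Z_{ij}&=u_i^\top(U^\top Xe_j)+(e_i^\top XV)v_j-u_i^\top(U^\top XV)v_j .
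\end{align*}
In each of the first two lines the summands are orthogonal. Therefore
\[
\|e_i^\top Z\|^2\le2a^2,\qquad\|Ze_j\|^2\le2b^2,\qquad|Z_{ij}|\le3ab,
\]
which includes the first claim. We apply Lemma~\ref{lem:bern} to the families below, each extended by zero outside the stated indices. The last column bounds both $\|\sum A_{ij}A_{ij}^\top\|$ and $\|\sum A_{ij}^\top A_{ij}\|$. For the first family these two sums are diagonal. For the others we bound them by $\sum\|A_{ij}\|^2$.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{l|l|c|c}
A_{ij}&\text{indices}&\text{bound on }\|A_{ij}\|&\text{bound on the sums}\\\hline
Z_{ij}\,e_ie_j^\top&\text{all }(i,j)&3ab&2\nu\\
Z_{ij}\,v_j/a&\text{one row }i&3b^2&2b^2\\
Z_{ij}\,u_i/b&\text{one column }j&3a^2&2a^2\\
Z_{ij}^2/(2b^2)&\text{one column }j&9a^2/2&9a^2/2
\end{array}
\]
All these bounds are at most $5\nu$, and there are $1+m+2n\le2(m+n)$ families. So the conclusion of Lemma~\ref{lem:bern} holds for all of them with probability at least $1-2(m+n)^{-9}$. For the first three lines of the table, it says exactly that $\|t^{-1}\cP_\Gamma Z-Z\|_\sharp\le1/10$. For the fourth, it gives $t^{-1}\sum_i\delta_{ij}Z_{ij}^2\le2.2\,b^2$. Each column of $t^{-1}\cP_\Gamma Z$ therefore has squared norm at most $2.2\,b^2/t\le9b^2/(4t)$. \qed

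\section{Proof of Lemma~\ref{lem:ls}}\label{app:ls}

By~\eqref{eq:iso}, the self-adjoint operator $\PT\cP_\Theta$ on $T$ has eigenvalues at least $q/2$. So there is $Z\in T$ with $\PT\cP_\Theta Z=D$ and $\|Z\|_F\le(2/q)\|D\|_F$. Put $Y':=\cP_\Theta Z$. Then $\PT Y'=D$ and $\|Y'\|_F^2=\ip ZD\le(2/q)\|D\|_F^2$.

Fix a column $j$, and let $\Pi$ be the coordinate projection of $\RR^m$ onto $\{i:(i,j)\in\Theta\}$. We split $y:=Y'e_j=\Pi Ze_j$ into its components along $\col(\Pi U)$ and orthogonal to it.

Applying~\eqref{eq:iso} to $Uxe_j^\top\in T$, for $x\in\RR^r$, shows that all $r$ singular values of $\Pi U$ are at least $\sqrt{q/2}$. Also $(\Pi U)^\top y=U^\top Y'e_j=U^\top De_j$, because $U^\top\PTp Y'=0$. So the first component has norm at most $\sqrt{2/q}\,\|De_j\|$.

Since $Z\in T$, the vector $Ze_j-ZVv_j=Z(I-VV^\top)e_j$ lies in $\col(U)$. Thus $y-\Pi ZVv_j\in\col(\Pi U)$, and the second component has norm at most $\|ZVv_j\|\le b\|Z\|_F\le(2b/q)\|D\|_F$. \qed

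\end{document}
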